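# Two projection-type methods for uniformly continuous monotone variational inequalities in $L_\infty$, with dimension-free logarithmic rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over bounded, convex, weak\*-closed subsets of $L_\infty$, for a monotone and uniformly continuous operator $\mathcal F:L_\infty\to L_1$. This includes $\mathbb R^d$ with the maximum norm, where the usual bounds say nothing until the number $N$ of operator evaluations reaches $d$. We give two methods whose error bounds do not depend on the dimension. They use one evaluation and one weighted projection per step, and they need neither a linesearch nor the modulus of continuity. For $\nu$-Hölder operators the gap is $O((\log N)^{-\nu})$. For $0<\nu<1$ we prove that this is the optimal dimension-free rate, even among randomized methods. For Lipschitz operators we show that the optimal dimension-free rate lies between $(\log N)^{-3}$ and $(\log N)^{-1}$.

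**Keywords** Banach space · Variational inequality problem · Monotone mapping · Maximum norm · Oracle complexity

## 1 Introduction

Given a convex subset $C$ of a real Banach space $E$ and an operator $\mathcal F:E\to E^*$, the *variational inequality problem* (VIP) asks for $x\in C$ with

$$\langle y-x,\mathcal Fx\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

The quality of a point $x\in C$ is measured by its gap and its Minty gap,

$$\operatorname{Gap}(x)=\sup_{y\in C}\langle x-y,\mathcal Fx\rangle,\qquad \operatorname{Gap}_M(x)=\sup_{y\in C}\langle x-y,\mathcal Fy\rangle .$$

If $\mathcal F$ is monotone and continuous, then $0\le\operatorname{Gap}_M\le\operatorname{Gap}$, and both vanish exactly at the solutions.

In Hilbert space, the basic tools are the extragradient method of Korpelevich [8] and its single-projection variant due to Tseng [16]. Shehu [12] carried the latter over to 2-uniformly convex and uniformly smooth spaces. In the same spaces, Sunthrayuth, Muangchoo, Jolaoso and Oyewole [15] studied the scheme

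$$\begin{cases}w_n=J^{-1}(Jx_n+\theta_n(Jx_{n-1}-Jx_n)),\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_n\mathcal Fw_n),\\ x_{n+1}=J^{-1}\big((1-\alpha_n-\beta_n)Jw_n+\beta_n(Jy_n-\lambda_n(\mathcal Fy_n-\mathcal Fw_n))\big),\end{cases}$$

where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. They treat pseudo-monotone operators. They aim at a method with one projection and no linesearch that works outside Hilbert space, even when $\mathcal F$ is only uniformly continuous.

These analyses rest on uniform convexity of the norm. We ask whether a method with the same features can have a guaranteed rate when uniform convexity is absent. The natural test is the supremum norm, which is the norm of box constraints such as pixelwise bounds on an image.

The known results in $(\mathbb R^d,\|\cdot\|_\infty)$ point in different directions.

- For nonsmooth convex minimization on the cube, there is no dimension-free rate (Nemirovski and Yudin [11]).
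- For smooth convex minimization on the cube, the conditional gradient method has the dimension-free rate $1/N$, which is nearly optimal (Guzmán and Nemirovski [4]).
- For monotone Lipschitz operators, mirror-prox [10] gives $O(d/N)$. A different strongly convex regularizer cannot remove the factor $d$ (see Sidford and Tian [14]). Sherman [13] bypassed this obstacle for certain bilinear problems.
- In $\ell_p$ with $2\le p<\infty$, one has the rate $N^{-2/p}$ (see Vyas and Bullins [17]). It degenerates as $p\to\infty$.

To our knowledge, no dimension-free rate was known in the maximum norm for general monotone Lipschitz operators.

We prove such a rate for all uniformly continuous monotone operators. Let $C\subset L_\infty$ be convex and weak\*-closed with diameter at most $R$, and let $\mathcal F:L_\infty\to L_1$ be monotone with concave modulus of continuity $\omega$. With $N+1$ evaluations, our first method reaches

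$$\operatorname{Gap}_M=O\big(R\,\omega(R/\ln N)\big).$$

When $\omega(t)=Lt^\nu$, a restarted version gives the same order for $\operatorname{Gap}$. For $0<\nu<1$ we prove a matching lower bound. Hence the number of evaluations needed to reach accuracy $\varepsilon LR^{1+\nu}$ in all dimensions is

$$\exp\big(\Theta(\varepsilon^{-1/\nu})\big)\qquad(0<\nu<1).$$

For $\nu=1$ this number lies between $\exp(\Omega(\varepsilon^{-1/3}))$ and $\exp(O(\varepsilon^{-1}))$. Unlike the theorems of [15], our upper bounds require monotonicity, and they control gaps rather than the distance to a solution.

The main step is to show that monotonicity survives on average, up to a logarithmically small error, when each operator value is erased on a set of coordinates, provided that these sets rarely overlap. Its closest relative is Hájek's theorem [5] that functions on $c_0$ with uniformly continuous derivative hardly react to most members of a long disjoint sequence of perturbations. Our operators need not be derivatives.

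Section 2 contains notation and three elementary lemmas. Section 3 presents the methods, their rates and the lower bounds. Section 4 gives two illustrations, and Section 5 concludes.

## 2 Preliminaries

From now on, $E=L_\infty(\Omega)$ for a $\sigma$-finite measure space $\Omega$. Its norm is $\|\cdot\|$ and its closed unit ball is $B$. For $x\in E$ and $g\in L_1$ we write $\langle x,g\rangle=\int xg$. Counting measure gives $\ell_\infty$ and $(\mathbb R^d,\|\cdot\|_\infty)$. The letter $K$ denotes absolute constants, and $K_\nu$ denotes constants depending only on $\nu$. Their values may change from line to line.

A mapping $\mathcal F:E\to L_1$ is *monotone* if $\langle x-y,\mathcal Fx-\mathcal Fy\rangle\ge0$ for all $x,y$. It *has modulus* $\omega$ if

$$\|\mathcal Fx-\mathcal Fy\|_1\le\omega(\|x-y\|),$$

where $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$. Every uniformly continuous mapping on $E$ has such a modulus. We often use that $\omega(ct)\le c\,\omega(t)$ for $c\ge1$.

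The first lemma is an instance of the transportation formula for enlargements of monotone operators [1, 2], together with an estimate of its error term.

**Lemma 2.1** *Let $\mathcal F$ be monotone with modulus $\omega$. Let $\xi_1,\dots,\xi_k$ be independent random vectors in a finite-dimensional subspace of $E$, with $\|\xi_i\|\le\delta$. Let $p\in E$ and $X=p+\sum_i\xi_i$. Then*

$$\langle \mathbb EX-q,\ \mathbb E\mathcal FX-\mathcal Fq\rangle\ge-2k\delta\,\omega(\delta),\qquad\forall q\in E.$$

*Proof* By monotonicity,

$$0\le\mathbb E\langle X-q,\mathcal FX-\mathcal Fq\rangle=\langle \mathbb EX-q,\mathbb E\mathcal FX-\mathcal Fq\rangle+\sum_i\mathbb E\langle\xi_i-\mathbb E\xi_i,\mathcal FX\rangle .$$

Since $X-\xi_i$ is independent of $\xi_i$, we may replace $\mathcal FX$ by $\mathcal FX-\mathcal F(X-\xi_i)$ in the $i$-th summand. That summand is therefore at most $2\delta\omega(\delta)$. □

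The next lemma adapts the Fourier argument for the metric cotype of Hilbert space (Mendel and Naor [9]). Put $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 2.2** *Let $0<\delta\le1$ and let $f:(\mathbb T^e)^s\to L_1$ be continuous. Suppose that $\|f(a)-f(a')\|_1\le\Delta$ whenever each scalar coordinate of $a'$ is within $\delta$ of that of $a$. Let $a=(a_1,\dots,a_s)$ be uniformly distributed, and let $a^{(j)}$ be obtained by resampling the block $a_j$ independently. Then*

$$\sum_{j=1}^s\mathbb E\|f(a)-f(a^{(j)})\|_1\le(s+\delta^{-2})\Delta .$$

*Proof* Define $\Phi:L_1(\Omega)\to L_2(\Omega\times\mathbb R)$ by $\Phi g(z,t)=\mathbf 1_{t<g(z)}-\mathbf 1_{t<0}$. Then $\|\Phi g-\Phi g'\|_2^2=\|g-g'\|_1$.

Let $c_\kappa$ be the Fourier coefficients of $\Phi\circ f$, and let $n(\kappa)\le s$ be the number of blocks in which the frequency $\kappa$ is nonzero. By Parseval's identity, the sum in the statement equals $2\sum_\kappa n(\kappa)\|c_\kappa\|_2^2$.

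Now add independent noise, uniform on $[-\delta,\delta]$, to every scalar coordinate of $a$. Parseval's identity and the hypothesis give

$$2\sum_\kappa\Big(1-\prod_i\frac{\sin2\pi\kappa_i\delta}{2\pi\kappa_i\delta}\Big)\|c_\kappa\|_2^2\le\Delta,$$

where factors with $\kappa_i=0$ equal $1$. Since $|\sin u/u|\le(1+u^2/3)^{-1/2}$, every other factor has absolute value at most $(1+\delta^2)^{-1}$. So the bracket is at least

$$1-\frac1{1+n(\kappa)\delta^2}\ge\frac{n(\kappa)}{s+\delta^{-2}}.\qquad\square$$

Let $\Sigma_m$ be the probability simplex in $\mathbb R^m$.

**Lemma 2.3** *Let $m\ge3$ and $\ell=\ln m$. For $\mu\in\Sigma_m$, put $(P\mu)_j=\mu_j^{1/\ell}\in[0,1]$. Then*

$$\langle\mu-\mu',P\mu-P\mu'\rangle\ge\frac{\|\mu-\mu'\|_1^2}{6\ell},\qquad\forall\mu,\mu'\in\Sigma_m.$$

*Proof* Put $t_j=\max\{\mu_j,\mu_j'\}$ and omit the indices with $t_j=0$. By the mean value theorem, the left side is at least $\ell^{-1}\sum_jt_j^{1/\ell-1}(\mu_j-\mu_j')^2$. Hölder's inequality gives $\sum_jt_j^{1-1/\ell}\le2m^{1/\ell}<6$. The Cauchy–Schwarz inequality completes the proof. □

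## 3 Main results

The upper bounds use the following assumptions.

(A1) The set $C\subset E$ is nonempty, convex and weak\*-closed, with diameter at most $R$, where $R>0$.

(A2) The mapping $\mathcal F:E\to L_1$ is monotone.

(A3) The mapping $\mathcal F$ has modulus $\omega$, which need not be known.

---

**Algorithm 1** Weighted projection method with erasure

**Initialization:** Take $N\ge3$ and $x_0\in C$. Put $\theta=N^{-1/2}$, $\lambda=RN^{1/4}$, $b=\mathcal Fx_0$ and $w_0=0$. Choose $x_1\in\operatorname{argmin}_{x\in C}\langle x,b\rangle$.

**Iterative steps:** For $n=1,\dots,N$:

**Step 1.** Compute $g_n=\mathcal Fx_n-b$ and $w_n=w_{n-1}+|g_n|$.

**Step 2.** Put $A_n=\{|g_n|>\theta w_n\}$ and $h_n=\mathbf 1_{\Omega\setminus A_n}\,g_n$.

**Step 3.** Choose

$$x_{n+1}\in\operatorname*{argmin}_{x\in C}\Big\{\langle x,b+h_n\rangle+\frac1{2\lambda}\int w_n(x-x_n)^2\Big\}.$$

**Output:** $\bar x=\frac1N\sum_{n=1}^Nx_n$.

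---

**Remark 1** The minimizers exist because $C$ is weak\*-compact and the objectives are weak\*-lower semicontinuous. The coordinatewise weights, and the proof of (2) below, follow AdaGrad [3]. Step 2 erases the coordinates on which $g_n$ is large compared with the accumulated weight. The erased part may carry all of the norm of $g_n$, so it cannot be treated as a small error.

We first record what the iteration achieves without using monotonicity.

**Lemma 3.1** *Assume (A1) and (A3). Then*

$$\frac1N\sum_{n=1}^N\langle x_n-y,b+h_n\rangle\le N^{-1/4}R\,\omega(R),\qquad\forall y\in C.\tag{2}$$

*Moreover, there are sets $A_n'\subset A_n$ such that*

$$\frac1N\sum_{n=1}^N\mathbf 1_{A_n'}\le3N^{-1/4},\qquad\sum_{n=1}^N\|\mathbf 1_{A_n\setminus A_n'}\,g_n\|_1\le\omega(R).\tag{3}$$

*Proof* The optimality condition in Step 3 gives

$$\langle x_{n+1}-y,b+h_n\rangle\le\frac1{2\lambda}\int w_n\big[(y-x_n)^2-(y-x_{n+1})^2-(x_{n+1}-x_n)^2\big].$$

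Since $h_n^2\le\theta w_n|g_n|$, we also have

$$\langle x_n-x_{n+1},h_n\rangle\le\frac1{2\lambda}\int w_n(x_{n+1}-x_n)^2+\frac{\lambda\theta}2\|g_n\|_1 .$$

Add these inequalities and sum over $n$. As $w_n$ is nondecreasing in $n$, we obtain

$$\sum_n\langle x_n-y,b+h_n\rangle\le\langle x_1-x_{N+1},b\rangle+\Big(\frac{R^2}{2\lambda}+\frac{\lambda\theta}2\Big)\int w_N .$$

The first term on the right is nonpositive by the choice of $x_1$, and $\int w_N\le N\omega(R)$. This proves (2).

Put $A_n'=A_n\cap\{w_n\ge w_N/N\}$. Pointwise, the sum of $|g_n|$ over those $n$ with $w_n<w_N/N$ is at most $w_N/N$. Integrating gives the second part of (3).

On $A_n$ we have $w_{n-1}<(1-\theta)w_n$. If a point belongs to $t$ of the sets $A_n'$, it follows that $1/N\le(1-\theta)^{t-1}$. Hence $t\le1+\sqrt N\ln N\le3N^{3/4}$. □

The next lemma is the core of the analysis. It assigns approximate values of $\mathcal F$ to a point and to many disjoint perturbations of it, in such a way that most of these values nearly coincide.

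**Lemma 3.2** *Assume (A2) and (A3). Let $k\ge1$ be an integer, $M=8^k$ and $p\in E$. Let $u_1,\dots,u_M\in3B$ have disjoint supports, and put $u_0=0$. Then there are $f_0,\dots,f_M\in L_1$ such that*

$$\langle p+u_j-q,\ f_j-\mathcal Fq\rangle\ge-K\omega(1/k),\qquad\forall q\in E,\ 0\le j\le M,\tag{4}$$

$$\frac1M\sum_{j=1}^M\|f_j-f_0\|_1\le K\omega(1/k).\tag{5}$$

*Proof* For $t\in[0,1]$, let $\pi_t$ be the uniform distribution on $[t-1,1]^k$. For $U=(U_1,\dots,U_M)$ with $U_j\in[-1,1]^k$, set

$$X(U)=p+\sum_{i=1}^k\xi_i,\qquad\xi_i=\frac2k\sum_{j=1}^MU_{ji}u_j .$$

Let $f_0=\mathbb E\mathcal FX(U)$, where the $U_j$ are independent with law $\pi_0$. For $j\ge1$, define $f_j$ in the same way, except that $U_j$ has law $\pi_1$. The corresponding means of $X$ are $p$ and $p+u_j$. In each case the $\xi_i$ are independent, and disjointness gives $\|\xi_i\|\le6/k$. So (4) follows from Lemma 2.1.

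To prove (5), choose a $4$-Lipschitz function $\tau:\mathbb T\to[0,1]$ that equals $0$ on an arc $I_0$ and $1$ on an arc $I_1$, both of length $1/4$. Define $V:\mathbb T^{k+1}\to[-1,1]^k$ by

$$V(t_0,\dots,t_k)_i=1-2(2-\tau(t_0))\operatorname{dist}(t_i,\mathbb Z).$$

This map is $8$-Lipschitz for the maximum metrics. For a uniform argument, its law conditional on $t_0$ is $\pi_{\tau(t_0)}$. Its unconditional law $\pi$ therefore satisfies $\pi\le2^k\pi_0$. With $\rho=2^{-k}$, we can write

$$\pi_0=\rho\pi+(1-\rho)\pi'$$

for some probability measure $\pi'$.

We now generate $U$ as follows. Put each $j$ into a random set $S$, independently with probability $\rho$. For $j\in S$, let $U_j=V(a_j)$ with $a_j$ uniform on $\mathbb T^{k+1}$. For $j\notin S$, draw $U_j$ from $\pi'$. All draws are independent, so the $U_j$ are independent with law $\pi_0$.

For $j\in S$, let $U^{(j)}$ result from replacing $a_j$ by an independent copy $a_j'$, and put

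$$D_j=\|\mathcal FX(U)-\mathcal FX(U^{(j)})\|_1 .$$

For $j\notin S$, put $D_j=0$.

The event $\{j\in S,\ a_{j0}\in I_0,\ a_{j0}'\in I_1\}$ has probability $\rho/16$ and is independent of the other blocks. Conditional on it, $\mathcal FX(U)$ has mean $f_0$ and $\mathcal FX(U^{(j)})$ has mean $f_j$. Thus

$$\frac\rho{16}\|f_j-f_0\|_1\le\mathbb ED_j .$$

Condition instead on $S$ and on the blocks outside $S$. Moving every coordinate of $(a_j)_{j\in S}$ by at most $1/k$ moves $X$ by at most $48/k$, again by disjointness. Lemma 2.2 with $\delta=1/k$ gives

$$\sum_j\mathbb ED_j\le(\mathbb E|S|+k^2)\,\omega(48/k)\le2\rho M\,\omega(48/k),$$

since $\mathbb E|S|=\rho M=4^k\ge k^2$. The last two displays imply (5). □

We can now show that erasure preserves an averaged form of monotonicity.

**Lemma 3.3** *Assume (A2), (A3) and $\mathcal F0=0$. Let $k\ge1$ be an integer, and let $x_1,\dots,x_N\in B$ have mean $\bar x$. Let $A_1,\dots,A_N$ be measurable sets with $\frac1N\sum_n\mathbf 1_{A_n}\le3\cdot16^{-k}$, and put $h_n=\mathbf 1_{\Omega\setminus A_n}\mathcal Fx_n$. Then, for all $y\in2B$,*

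$$\frac1N\sum_{n=1}^N\Big\langle x_n-\frac{\bar x+y}2,\ h_n\Big\rangle\ge\frac12\langle\bar x-y,\mathcal Fy\rangle-K\omega(1/k).\tag{6}$$

*Proof* Put $M=8^k$.

*Step 1.* We first prove (6) when $N=M$ and the overlap condition is replaced by disjointness of the sets. Put

$$p=\frac{\bar x+y}2,\qquad u_j=\mathbf 1_{A_j}(x_j-p),\qquad v_j=x_j-p-u_j .$$

These vectors lie in $3B$. Let $\bar u$ and $\bar v$ be the means of the $u_j$ and the $v_j$. Then

$$\|\bar u\|\le3/M,\qquad\bar v=\tfrac12(\bar x-y)-\bar u,\qquad p-\bar v=y+\bar u .$$

Take $f_0,\dots,f_M$ from Lemma 3.2. Inequality (4) with $q=x_j$ gives

$$\langle x_j-p,h_j\rangle=\langle v_j,\mathcal Fx_j\rangle\ge\langle v_j,f_j\rangle-K\omega(1/k).$$

Average over $j$ and use (5). Then apply (4) with $j=0$ and $q=p-\bar v$. We obtain

$$\frac1M\sum_j\langle x_j-p,h_j\rangle\ge\langle\bar v,f_0\rangle-K\omega(1/k)\ge\langle\bar v,\mathcal F(y+\bar u)\rangle-K\omega(1/k).$$

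The last pairing differs from $\frac12\langle\bar x-y,\mathcal Fy\rangle$ by at most $3\omega(3/M)+3\omega(2)/M\le K\omega(1/k)$. This proves (6) in the disjoint case.

*Step 2.* In the general case, draw $n_1,\dots,n_M$ independently and uniformly from $\{1,\dots,N\}$. Put

$$A_j^*=A_{n_j}\setminus\bigcup_{l\ne j}A_{n_l},\qquad h_j^*=\mathbf 1_{\Omega\setminus A_j^*}\mathcal Fx_{n_j},\qquad x^*=\frac1M\sum_jx_{n_j}.$$

The sets $A_j^*$ are disjoint, so Step 1 applies to every sample.

Given $n_j$, any point of $\Omega$ lies in $\bigcup_{l\ne j}A_{n_l}$ with probability at most $3M16^{-k}=3\cdot2^{-k}$. Hence

$$\mathbb E\|h_j^*-h_{n_j}\|_1\le3\cdot2^{-k}\omega(1)\le3\omega(1/k).$$

Taking expectations in the inequality of Step 1, and using $\mathbb Ex^*=\bar x$, we get

$$\frac1M\sum_j\mathbb E\Big\langle x_{n_j}-\frac{x^*+y}2,\ h_{n_j}\Big\rangle\ge\frac12\langle\bar x-y,\mathcal Fy\rangle-K\omega(1/k).$$

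Finally, $\mathbb E[x^*\mid n_j]=\bar x+(x_{n_j}-\bar x)/M$. So the left side differs from the left side of (6) by at most $\omega(1)/M\le\omega(1/k)$. □

**Theorem 3.4** *Assume (A1)–(A3), and let $\bar x$ be the output of Algorithm 1. For an absolute constant $K_0$, put $\eta=K_0R\,\omega(R/\ln N)$. Then there is $g\in L_1$ such that*

$$\langle\bar x-y,g\rangle\le\eta,\qquad\forall y\in C,\tag{7}$$

$$\langle y-\bar x,\mathcal Fy-g\rangle\ge-\eta\qquad\text{whenever }\|y-\bar x\|\le R.\tag{8}$$

*In particular,*

$$\operatorname{Gap}_M(\bar x)\le2K_0R\,\omega(R/\ln N).$$

*Proof* The algorithm commutes with the substitution $x=x_0+Rx'$, which replaces $\omega$ by $\omega(R\,\cdot)$. So assume $x_0=0$ and $R=1$. Put

$$\bar h=\frac1N\sum_nh_n,\qquad c=\frac1N\sum_n\langle x_n-\bar x,h_n\rangle,\qquad g=b+\bar h .$$

With $\eta'=K\omega(1/\ln N)$, inequality (2) gives

$$c+\langle\bar x-y,g\rangle\le\eta',\qquad\forall y\in C.\tag{9}$$

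We claim that also

$$c+\tfrac12\langle y-\bar x,\mathcal Fy-g\rangle\ge-\eta',\qquad\forall y\in2B.\tag{10}$$

For $N<2^{16}$ this is immediate, because the left side is bounded in absolute value by $K\omega(1)$. Otherwise, put $k=\lfloor\frac1{16}\log_2N\rfloor$, so that $N^{-1/4}\le16^{-k}$. Apply Lemma 3.3 to the operator $\mathcal F-b$ and the sets $A_n'$ of Lemma 3.1. By (3), replacing $A_n'$ with $A_n$ changes the left side of (6) by at most $3\omega(1)/N$. The resulting inequality is (10).

Taking $y=\bar x$ in (9) and (10) shows that $|c|\le\eta'$. Therefore (7) and (8) hold with $\eta=4\eta'$. Combining them for $y\in C$ gives the bound on the Minty gap. □

**Remark 2** These proofs use $\mathcal F$ only on the ball $x_0+8RB$. Assumptions (A2) and (A3) are needed only there.

Our second method controls $\operatorname{Gap}$ itself. It is an implicit, inexact discretization of best-response dynamics, whose gap-decreasing property in concave–convex games appears in Hofbauer and Sorin [7].

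---

**Algorithm 2** Restarted weighted projection method

**Initialization:** Take $N\ge3$, $z_0\in C$ and numbers $1\ge r_0\ge\dots\ge r_T>0$.

**Iterative steps:** For $k=0,\dots,T$:

**Step 1.** Put $C_k=(1-r_k)z_k+r_kC$.

**Step 2.** Run Algorithm 1 on $C_k$, with initial point $z_k$ and diameter bound $r_kR$. Call its output $z_{k+1}$.

**Output:** $z=z_{T+1}$.

---

This method uses $(T+1)(N+1)$ evaluations of $\mathcal F$. Put $\eta_k=K_0r_kR\,\omega(r_kR/\ln N)$ and $\eta_{-1}=\eta_0$.

**Lemma 3.5** *Assume (A1)–(A3). There are numbers $\gamma_k$, with $\gamma_0=\operatorname{Gap}(z_0)$, such that*

$$\gamma_{k+1}\le(1-r_k)\gamma_k+\frac{5\eta_{k-1}}{r_k}\quad(0\le k\le T),\qquad\operatorname{Gap}(z)\le\gamma_{T+1}+\frac{\eta_T}{r_T}+R\,\omega(r_TR).$$

*Proof* Let $G_0=\mathcal Fz_0$, and let $G_{k+1}$ be the element that Theorem 3.4 provides in run $k$. The pair $(z_0,G_0)$ satisfies (8) with error zero. Put

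$$\gamma_k=\sup_{y\in C}\langle z_k-y,G_k\rangle ,$$

and write $z_{k+1}=(1-r_k)z_k+r_kv$ with $v\in C$.

Apply (8) for the pairs $(z_k,G_k)$ and $(z_{k+1},G_{k+1})$ at the midpoint of $z_k$ and $z_{k+1}$, and add the results. This gives $\langle z_{k+1}-z_k,G_{k+1}-G_k\rangle\ge-4\eta_{k-1}$. Hence

$$\langle z_k-v,G_{k+1}\rangle\le\gamma_k+4\eta_{k-1}/r_k .$$

For $y\in C$, inequality (7) on $C_k$ gives $\langle v-y,G_{k+1}\rangle\le\eta_k/r_k$. Since $z_{k+1}-y=(1-r_k)(z_k-v)+(v-y)$, the recursion follows.

Finally, let $y\in C$ and $y'=z+r_T(y-z)$. By (8),

$$\langle z-y,\mathcal Fy'\rangle\le\gamma_{T+1}+\eta_T/r_T .$$

Replacing $\mathcal Fy'$ by $\mathcal Fz$ costs at most $R\,\omega(r_TR)$. □

**Theorem 3.6** *Assume (A1)–(A3), and run Algorithm 2 with $r_k=2^{-k}$. Then*

$$\operatorname{Gap}(z)\le KR\sum_{k=0}^T\omega\Big(\frac{2^{-k}R}{\ln N}\Big)+R\,\omega(2^{-T}R).$$

*Thus any prescribed gap is reached with a number of evaluations depending only on that gap, $R$ and $\omega$. If $\omega(t)=Lt^\nu$ with $0<\nu\le1$, and $T=\lceil\log_2\ln N\rceil$, then*

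$$\operatorname{Gap}(z)\le K_\nu\frac{LR^{1+\nu}}{(\ln N)^\nu}.$$

*Proof* Sum the recursion of Lemma 3.5. The term $\gamma_0$ disappears because $r_0=1$. For the second assertion, first choose $T$ large and then choose $N$ large. In the Hölder case the sum is geometric. □

When the feasible set is a ball, the operator need not be defined outside it.

**Corollary 3.7** *Let $C=\frac R2B$, and let $\mathcal F:C\to L_1$ be monotone with modulus $\omega$ on $C$. Fix $0<\delta<1$. Run Algorithm 2 with $z_0=0$, with $r_k=r=\delta/32$, and with the least $T$ such that $(1-r)^{T+1}\le\delta$. Then*

$$\operatorname{Gap}(z)\le\delta\operatorname{Gap}(0)+R\,\omega(\delta R)+\frac{KR}\delta\,\omega\Big(\frac{\delta R}{\ln N}\Big).$$

*Proof* By induction, $\|z_k\|\le(1-(1-r)^k)R/2$. For $k\le T$ we have $(1-r)^k>\delta$, so $z_k+8rRB\subset C$. By Remark 2, Theorem 3.4 applies to each run. Now sum the recursion of Lemma 3.5. □

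We turn to lower bounds. We use a resisting oracle in the manner of Nemirovski and Yudin [11], so we need an operator that discloses only one new direction per evaluation. Ordinary smoothing of a maximum would disclose all directions at once. We instead couple several regularized equilibria, so that each one prevents the preceding one from running ahead.

Put $\kappa(\nu)=\nu$ for $0<\nu<1$, and $\kappa(1)=3$.

**Lemma 3.8** *For $m\ge3$ and $0<\nu\le1$, there is a monotone map $H:\mathbb R^m\to\mathbb R^m$ with the following properties.*

(i) *$\|Hs-Hs'\|_1\le K_\nu(\ln m)^{\kappa(\nu)}\|s-s'\|_\infty^\nu$ for all $s,s'$.*

(ii) *If $|s_j|\le\frac1{4m}$ for all $j\ge n$, then $(Hs)_j=0$ for all $j>n$. If $s'$ satisfies the same condition and $s_j'=s_j$ for $j\le n$, then $Hs'=Hs$.*

(iii) *If $s_m\ge s_j+6$ for all $j<m$, then $(Hs)_j=0$ for $j<m$, and $(Hs)_m\ge1$.*

*Proof* Put $\ell=\ln m$, $T=\lceil\log_2m\rceil$ and $a_r=2^{-r}$ for $0\le r\le T$. Let $\epsilon_0\ge\dots\ge\epsilon_T>0$ have sum at most $1$; we choose these numbers below. Put $\sigma_r=\sum_{t\ge r}\epsilon_t$.

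Let $Q$ be the skew-symmetric matrix $Q_{ji}=\operatorname{sign}(j-i)$. For $\mu\in\Sigma_m$ we have $\|Q\mu\|_\infty\le1$ and

$$(Q\mu)_j-(Q\mu)_i=\mu_i+\mu_j+2\sum_{i<l<j}\mu_l\ge0\qquad(i<j).\tag{11}$$

Put $\beta_j=j/m$, and take $P$ from Lemma 2.3. For $s\in\mathbb R^m$ and $(\mu^0,\dots,\mu^T)\in\Sigma_m^{T+1}$, define the cost vectors

$$c^r=\frac{a_r\epsilon_r}4P\mu^r+\sum_{t=0}^Ta_t\,\sigma_{\min\{r,t\}}\,Q\mu^t+\beta-s .$$

Every variational inequality with a continuous operator on a nonempty compact convex subset of a Euclidean space has a solution [6]. Hence there is a tuple in which each $\mu^r$ is supported on indices minimizing $c^r$.

Take such tuples for $s$ and for $s'$, and put $d_r=a_r\|\mu^r-\mu'^r\|_1$. Add the two variational inequalities, with weight $a_r$ on component $r$. The terms containing $Q$ cancel, because $a_ra_t\sigma_{\min\{r,t\}}$ is symmetric in $(r,t)$ and $Q$ is skew. Lemma 2.3 then gives

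$$\Big\langle s-s',\sum_ra_r(\mu^r-\mu'^r)\Big\rangle\ge\frac1{24\ell}\sum_r\epsilon_rd_r^2 .\tag{12}$$

So the tuple is unique, and $Hs=\sum_ra_r\mu^r$ defines a monotone map.

*Proof of (i).* Put $d=\sum_rd_r\ge\|Hs-Hs'\|_1$, and assume $d>0$. By (12),

$$\sum_r\epsilon_rd_r^2\le24\ell\,d\,\|s-s'\|_\infty .$$

For $\nu=1$, choose $\epsilon_r=1/(T+1)$. The Cauchy–Schwarz inequality gives $d\le24\ell(T+1)^2\|s-s'\|_\infty$, as required.

For $\nu<1$, put $\alpha=1/\nu-1$ and choose $\epsilon_r=(1-2^{-\alpha})2^{-\alpha r}$. We have $d_r\le2^{1-r}$ and $d\le4$. Let $t\ge0$ be the least integer with $2^{-t}\le d/4$. Then $2^t<8/d$ and $\sum_{r>t}d_r\le d/2$. Therefore

$$\frac{d^2}4\le\Big(\sum_{r\le\min\{t,T\}}\epsilon_r^{-1}\Big)\sum_r\epsilon_rd_r^2\le K_\nu\,d^{1-\alpha}\,\ell\,\|s-s'\|_\infty .$$

This says that $d^{1/\nu}\le K_\nu\ell\|s-s'\|_\infty$, which proves (i).

*Proof of (ii).* We first show that, for every $s$,

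$$\max\operatorname{supp}\mu^r\le\max\operatorname{supp}\mu^{r+1}\qquad(0\le r<T).\tag{13}$$

Suppose that $j\in\operatorname{supp}\mu^r$ lies beyond the support of $\mu^{r+1}$, and let $i=\min\operatorname{supp}\mu^{r+1}$. Then $c_j^r\le c_i^r$ and $c_i^{r+1}\le c_j^{r+1}$. So the vector

$$c^r-c^{r+1}=\frac{a_r\epsilon_r}4P\mu^r-\frac{a_{r+1}\epsilon_{r+1}}4P\mu^{r+1}+\epsilon_r\sum_{t>r}a_tQ\mu^t$$

is no larger at $j$ than at $i$. However, the difference in (11) is at least $1$ for $\mu^{r+1}$. The value of this vector at $j$ therefore exceeds its value at $i$ by at least

$$a_r\epsilon_r\Big(\frac12-\frac14-\frac18\Big)>0 .$$

This contradiction proves (13).

Now assume $|s_j|\le1/(4m)$ for $j\ge n$. Since $a_T\le1/m$, formula (11) gives

$$c_j^T-c_n^T\ge\frac1m-\frac1{4m}-\frac1{2m}>0\qquad(j>n).$$

Thus $\mu^T$ vanishes beyond $n$, and by (13) so does every $\mu^r$. For $s'$ as in (ii), the left side of (12) is then zero. Hence $Hs=Hs'$.

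*Proof of (iii).* Any two coordinates of $c^r+s$ differ by at most $\frac14+4+1<6$. So $m$ is the only minimizing index for every $c^r$, and $(Hs)_m=\sum_ra_r\ge1$. □

In the next theorem, a method may evaluate $\mathcal F$ exactly, at adaptively chosen points anywhere in $E$. All other computations are free.

**Theorem 3.9** *Let $0<\nu\le1$, $L,R>0$, $N\ge2$ and $C=\frac R2B$. There is $c_\nu>0$, depending only on $\nu$, for which the following statements hold.*

(a) *Let $E=(\mathbb R^d,\|\cdot\|_\infty)$ with $d\ge(N+1)(N+2)$. For every deterministic method using at most $N$ evaluations, there is a monotone $\mathcal F:E\to L_1$ with modulus $Lt^\nu$ such that the output $x\in C$ satisfies*

$$\operatorname{Gap}(x)\ge\operatorname{Gap}_M(x)\ge c_\nu\frac{LR^{1+\nu}}{(\ln N)^{\kappa(\nu)}} .$$

(b) *Let $E=L_\infty[0,1]$. For every randomized method using at most $N$ evaluations, there is such an operator for which the same bound holds with probability at least $1/2$.*

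*Proof* Put $m=N+1$, and assume that the method makes exactly $N$ queries. By scaling, it suffices to take $C=B$ and to construct an operator with Hölder constant $K_\nu(\ln m)^{\kappa(\nu)}$ for which $\operatorname{Gap}_M(x)\ge1/4$.

For unit vectors $e_1,\dots,e_m\in L_1$ with disjoint supports, define

$$s(x)=\big(12\langle x,e_j\rangle\big)_{j\le m},\qquad\mathcal Fx=\sum_{j=1}^m(Hs(x))_j\,e_j .$$

By Lemma 3.8, this operator is monotone and has the required Hölder constant. Let $\mathcal F_n$ be defined in the same way, with $e_j$ replaced by $0$ for $j>n$.

We choose the $e_n$ successively while simulating the method. Let $x_n$ be its $n$-th query, and let $x_m$ be its output. Once $x_n$ is known, choose $e_n$ so that

$$|\langle x_i,e_n\rangle|\le\frac1{48m}\qquad(1\le i\le n).\tag{14}$$

If $n\le N$, answer the query with $\mathcal F_nx_n$.

In case (a), reserve disjoint blocks of $m+1$ coordinates. Choose $e_n$ in the $n$-th block so that it annihilates $x_1,\dots,x_n$.

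In case (b), split $[0,1]$ into $m$ equal intervals $I_n$. Take $e_n=m\mathbf 1_{I_n}\varrho_l$, where $\varrho_l$ is the $l$-th Rademacher function. As $l\to\infty$, these vectors tend weakly to zero in $L_1$. The simulated random points $x_1,\dots,x_n$ do not depend on $l$. We can therefore fix a nonrandom $l$ for which (14) fails with probability at most $1/(2m)$. With probability at least $1/2$, condition (14) then holds for all $n$.

Suppose that (14) holds for all $n$. Then $|s(x_n)_j|\le1/(4m)$ for $j\ge n$, so Lemma 3.8(ii) gives $\mathcal Fx_n=\mathcal F_nx_n$. The simulation is thus the actual run of the method on $\mathcal F$.

By disjointness, there is $y\in B$ with $\langle y,e_j\rangle=-1$ for $j<m$ and $\langle y,e_m\rangle=-1/2$. By Lemma 3.8(iii), $\mathcal Fy=te_m$ for some $t\ge1$. Consequently,

$$\operatorname{Gap}_M(x_m)\ge\langle x_m-y,\mathcal Fy\rangle\ge\frac12-\frac1{48m}>\frac14 .\qquad\square$$

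**Remark 3** Theorem 3.6 uses $O(N\ln\ln(3N))$ evaluations, and the extra factor changes the logarithm of this number only by a bounded multiple. Theorems 3.6 and 3.9 therefore give the complexity bounds stated in the introduction, for both gaps. The lower bounds also apply to the larger class of pseudo-monotone operators.

## 4 Illustrations

**Example 4.1** Let $C=\{x\in\mathbb R^d:l_i\le x_i\le u_i\}$, as with pixelwise bounds in image restoration. Wherever $w_n(i)>0$, Step 3 of Algorithm 1 becomes

$$x_{n+1}(i)=\operatorname{median}\Big\{l_i,\ x_n(i)-\lambda\frac{b(i)+h_n(i)}{w_n(i)},\ u_i\Big\}.$$

Where $w_n(i)=0$, one takes an endpoint of $[l_i,u_i]$ minimizing $t\mapsto b(i)t$. Each iteration costs one evaluation and $O(d)$ arithmetic operations.

**Example 4.2** Let $\Psi$ be a differentiable convex–concave function on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. Suppose that $\mathcal F=(\nabla_x\Psi,-\nabla_u\Psi)$ is $L$-Lipschitz from the maximum norm to the $\ell_1$ norm. Let $X$ and $U$ be nonempty closed convex subsets of the unit cubes, and put $C=X\times U$. Convexity and concavity give

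$$\max_{u'\in U}\Psi(x,u')-\min_{x'\in X}\Psi(x',u)\le\operatorname{Gap}(x,u).$$

By Theorem 3.6, for $0<\varepsilon<L$, an $\varepsilon$-saddle point can be found with $\exp(O(L/\varepsilon))$ gradient evaluations, whatever $d_1$ and $d_2$ are.

The constants in our proofs are large. These examples illustrate worst-case guarantees, and we make no claim about practical speed.

## 5 Conclusions

Uniform convexity is not necessary for solving uniformly continuous monotone variational inequalities at a guaranteed rate. In $L_\infty$, for $L_1$-valued operators and bounded convex weak\*-closed feasible sets, a single-projection method without linesearch has a dimension-free rate. For Hölder exponents $0<\nu<1$, the rate $(\log N)^{-\nu}$ is optimal.

Two questions are not settled here. For Lipschitz operators, we have placed the optimal rate between $(\log N)^{-3}$ and $(\log N)^{-1}$, but have not determined it. For pseudo-monotone operators, the lower bounds remain valid, while our proof of the upper bounds does not apply.

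## References

1. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180 (1997)
2. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
3. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
4. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
5. Hájek, P.: Smooth functions on $c_0$. Israel J. Math. **104**, 17–27 (1998)
6. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
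7. Hofbauer, J., Sorin, S.: Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst. Ser. B **6**, 215–224 (2006)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
9. Mendel, M., Naor, A.: Metric cotype. Ann. of Math. **168**, 247–298 (2008)
10. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
11. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Shehu, Y.: Single projection algorithm for variational inequalities in Banach spaces with application to contact problem. Acta Math. Sci. **40**, 1045–1063 (2020)
13. Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: Proc. 49th ACM Symposium on Theory of Computing (2017)
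14. Sidford, A., Tian, K.: Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. In: Proc. 59th IEEE Symposium on Foundations of Computer Science (2018)
15. Sunthrayuth, P., Muangchoo, K., Jolaoso, L.O., Oyewole, O.K.: Two inertial projection-type methods for solving pseudo-monotone variational inequalities with application to image deblurring problem. Rend. Circ. Mat. Palermo, II. Ser. **75**, 10 (2026)
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
17. Vyas, A., Bullins, B.: Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491 (2026)
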